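# Top-K Secure Aggregation from a Single Random Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Zhu, and Tang showed that $N$ users can add their top-$K$ sparsified vectors in $\mathbb F_q^L$ with perfect security at rates $R_1=(K+\log_q\binom LK)/L$ and $R_2=1/(U-T)$. Here at least $U$ users survive, at most $T$ collude, $1\le T<U\le N$, $q\ge N+U$, and $U-T$ divides $L$. Their scheme hides positions and values by two different mechanisms, which must then be undone together. This paper gives a simpler proof of their theorem. Each user secret-shares a randomly rotated list of all sparse vectors and later announces where its own vector lies. The survivors add the shares at the announced positions. The proof uses only polynomial interpolation and the one-time pad, and it weakens the field condition to $q\ge N$. The price is a list whose length is exponential in $K$, distributed in an offline phase that the rates do not count.

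## I. Introduction

Secure aggregation lets the participants in federated learning compute the sum of their gradients without disclosing the individual terms [1]. To survive user dropouts, information-theoretic protocols usually run in two phases: users first send padded inputs, and the survivors then help to remove the pads. For dense inputs, Zhao and Sun [2] determined the optimal rates with a server, and Li *et al.* [3] did so for decentralized networks. In LightSecAgg [4], the users prepare the required randomness themselves by secret-sharing their pads in advance.

Sparse gradients ought to allow a shorter first message, but their supports must be hidden along with their values. Sami and Güler [5] treated randomly chosen supports. Tang, Zhu, and Tang [6, Theorem 1] treated top-$K$ supports, which depend on the data, and theirs is the only earlier proof of that theorem known to us. In their scheme, a user hides its support with a random permutation and its values with a random vector. It shares the rows of the inverse permutation matrix through one family of polynomials, and the products of those rows with the permuted masks through a second family. The survivors combine the two families so that the masks cancel and the permutation is inverted.

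In this paper, we prove the same theorem without separating positions from values. A sparse vector is treated as one label in a public list, and that label is padded with one random residue. This removes the permutation, its matrix, the mask vector, the second family of polynomials, and the cancellation between the families. Correctness becomes a one-line identity, and security follows from one bijection.

The tools are known. Sharing a randomly shifted table and reading it at a padded input is the *one-time truth table* method of Ishai *et al.* [7], developed further in [8], [9]. The sharing is the ramp version [10] of Shamir's scheme [11], and adding shares to tolerate dropouts follows [4]. The observation that the second phase is determined by earlier data and the aggregate appears in the security discussion of [6]. Our contribution is to notice that one shifted table per user yields the whole theorem. No result from these works is assumed below.

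*Notation:* We write $[N]=\{1,\dots,N\}$, and $\mathbb Z_M=\{0,\dots,M-1\}$ with addition modulo $M$. Entropies are taken to base $q$. A set used as a subscript denotes a tuple, as in $W_{\mathcal T}=(W_n)_{n\in\mathcal T}$.

## II. Problem Formulation

We use the model of [6]. User $n\in[N]$ has an input $W_n\in\mathbb F_q^L$, and $W=W_{[N]}$ may have any distribution. For $1\le K\le L$, the vector $\mathsf{TopK}(W_n)$ keeps the $K$ entries of $W_n$ that represent the largest magnitudes and sets the rest to zero. We need only that it is a function of $W_n$ with at most $K$ nonzero entries. User $n$ also has a key $Z_n$, prepared offline. The keys may be correlated, but $Z_{[N]}$ is independent of $W$.

**Masked-Input Phase:** User $n$ broadcasts a function $X_n$ of $(\mathsf{TopK}(W_n),Z_n)$. The users that survive this phase form a set $\mathcal U_1$, and the desired aggregate is
$$A=\sum_{m\in\mathcal U_1}\mathsf{TopK}(W_m).$$

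**Mask-Elimination Phase:** User $n\in\mathcal U_1$ broadcasts a function $Y_n$ of $(W_n,Z_n,X_{\mathcal U_1})$, which may depend on $\mathcal U_1$. The users that also survive this phase form a set $\mathcal U_2$.

Two conditions are required for all $\mathcal U_2\subseteq\mathcal U_1\subseteq[N]$ with $|\mathcal U_2|\ge U$.

- **Correctness:** Every $n\in\mathcal U_2$ can compute the aggregate:
$$H(A\mid X_{\mathcal U_1},Y_{\mathcal U_2},W_n,Z_n)=0.\tag{1}$$

- **Security:** Every coalition $\mathcal T\subseteq[N]$ with $|\mathcal T|\le T$ satisfies
$$I(W;\mathsf{View}\mid A,W_{\mathcal T})=0,\tag{2}$$
where $\mathsf{View}=\big((\mathsf{TopK}(W_n),Z_n)_{n\in\mathcal T},\,X_{\mathcal U_1},\,Y_{\mathcal U_2}\big)$.

The rates are $R_1=\max_n H(X_n)/L$ and $R_2=\max_{\mathcal U_1,\,n\in\mathcal U_1}H(Y_n)/L$. The model places no limit on the size of the keys.

## III. The Shifted-Table Sparse Secure Aggregation

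A small example shows the idea. The general proof does not depend on it.

### A. A Worked Example

Take $N=4$, $U=3$, $T=1$, $L=2$, $K=1$, and $q=5$. List the sparse vectors as
$$\mathbf v(j)=(j,0)\ \text{ for }0\le j\le4,\qquad \mathbf v(j)=(0,j-5)\ \text{ for }5\le j\le9.$$
To share a vector $(a,b)$, pick a fresh uniform $z\in\mathbb F_5$ and give user $m$ the value of $z+ax+bx^2$ at $x=m$. Offline, user $n$ picks a uniform shift $r_n\in\mathbb Z_{10}$ and shares a table whose $j$-th entry is $\mathbf v(j-r_n)$.

Suppose the sparse inputs are $(3,0),(0,2),(4,0),(0,1)$, with labels $3,7,4,6$, and the shifts are $8,5,0,3$. The users announce label plus shift, namely $1,2,4,9$. The polynomials at these positions of their respective tables are
$$z_1+3x,\qquad z_2+2x^2,\qquad z_3+4x,\qquad z_4+x^2,$$
and their sum is $F(x)=z+2x+3x^2$ with $z=z_1+\dots+z_4$.

If user 4 now leaves, the other three add their shares and broadcast $F(1),F(2),F(3)$. Interpolation gives the aggregate $(2,3)$. It also gives $z$, but each user could have computed $z$ from the aggregate and its own value of $F$.

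### B. General Construction

Let $1\le T<U\le N$ and $q\ge N$. As in [6, footnote 2], assume that $\ell=L/(U-T)$ is an integer. Fix distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_q$.

Let $\mathcal P$ be the space of polynomials $f(x)=\sum_{i=0}^{U-1}\mathbf c_ix^i$ with coefficients $\mathbf c_i\in\mathbb F_q^\ell$. Define the linear map
$$\mathrm{high}(f)=(\mathbf c_T,\dots,\mathbf c_{U-1})\in\mathbb F_q^L,$$
and write $f|_{\mathcal S}=(f(\alpha_n))_{n\in\mathcal S}$. For every $\mathcal S\subseteq[N]$ of size $T$,
$$f\mapsto\big(\mathrm{high}(f),\,f|_{\mathcal S}\big)\ \text{ is a bijection }\ \mathcal P\to\mathbb F_q^L\times(\mathbb F_q^\ell)^T.\tag{3}$$
Indeed, once $\mathrm{high}(f)$ is fixed, prescribing $f|_{\mathcal S}$ prescribes $\sum_{i<T}\mathbf c_ix^i$ at $T$ distinct points. This interpolation problem has exactly one solution.

A *sharing* of $\mathbf v\in\mathbb F_q^L$ is a uniformly random $f\in\mathcal P$ with $\mathrm{high}(f)=\mathbf v$. By (3), $f|_{\mathcal S}$ is then uniform, whatever $\mathbf v$ is.

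There are $M=\binom LKq^K$ ways to choose $K$ positions and fill them with field elements. Hence there is a public list $(\mathbf v(j))_{j\in\mathbb Z_M}$, with repetitions allowed, that contains every vector with at most $K$ nonzero entries. Let $s_n$ be the first label with $\mathbf v(s_n)=\mathsf{TopK}(W_n)$.

**Offline Phase:** User $n$ draws a uniform $r_n\in\mathbb Z_M$. Then, independently for each $j\in\mathbb Z_M$, it draws a sharing $f_{n,j}$ of $\mathbf v(j-r_n)$ and privately sends $f_{n,j}(\alpha_m)$ to each user $m$. Its draws $Q_n=(r_n,(f_{n,j})_j)$ are made independently of the inputs and of the other users' draws. Its key is everything it has drawn or received:
$$Z_n=\big(Q_n,\ (f_{m,j}(\alpha_n))_{m\in[N],\,j\in\mathbb Z_M}\big).$$

**Masked-Input Phase:** User $n$ broadcasts
$$X_n=s_n+r_n\in\mathbb Z_M.$$

**Mask-Elimination Phase:** User $n\in\mathcal U_1$ adds its shares at the announced positions. That is, it broadcasts
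$$Y_n=F(\alpha_n),\qquad\text{where}\quad F=\sum_{m\in\mathcal U_1}f_{m,X_m}.$$

Since $\deg F<U\le|\mathcal U_2|$, the messages $Y_{\mathcal U_2}$ determine $F$, and
$$\mathrm{high}(F)=\sum_{m\in\mathcal U_1}\mathbf v(X_m-r_m)=\sum_{m\in\mathcal U_1}\mathbf v(s_m)=A.\tag{4}$$
This proves (1).

*Performance Analysis:* The message $X_n$ is uniform on $\mathbb Z_M$, so $H(X_n)=K+\log_q\binom LK$. Since $T\ge1$, each single value of a sharing is uniform on $\mathbb F_q^\ell$. Given the inputs and shifts, $Y_n$ is a nonempty sum of independent such values. Thus $Y_n$ is uniform and $H(Y_n)=\ell=L/(U-T)$.

*Security Analysis:* Fix $\mathcal U_1$, $\mathcal U_2$, and $\mathcal T$, and choose $\mathcal S$ with $\mathcal T\subseteq\mathcal S\subseteq[N]$ and $|\mathcal S|=T$. Define $V=(V_1,\dots,V_N)$ by
$$V_m=\begin{cases}Q_m,&m\in\mathcal T,\\[2pt] \big(X_m,\ (f_{m,j}|_{\mathcal S})_{j\in\mathbb Z_M}\big),&m\notin\mathcal T.\end{cases}$$

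First, *$V$ is independent of $W$.* Condition on $W=w$. Each $V_m$ is then a function of $Q_m$ alone, so the $V_m$ are mutually independent. For $m\in\mathcal T$, the distribution of $V_m=Q_m$ does not involve $w$. For $m\notin\mathcal T$, the message $X_m=s_m+r_m$ is uniform, and given $r_m$ the tuples $f_{m,j}|_{\mathcal S}$ are independent and uniform by (3). So this $V_m$ is uniform for every $w$.

Second, *$\mathsf{View}$ is a function of $(V,A,W_{\mathcal T})$.* The pair $(V,W_{\mathcal T})$ gives every $X_m$ and every $f_{m,j}|_{\mathcal S}$: they are listed in $V_m$ if $m\notin\mathcal T$, and computed from $(Q_m,W_m)$ otherwise. It therefore gives $F|_{\mathcal S}$, as well as $\mathsf{TopK}(W_n)$ and $Z_n$ for $n\in\mathcal T$. By (3) and (4), $A$ and $F|_{\mathcal S}$ determine $F$, and hence every $Y_n$.

Consequently,
$$I(W;\mathsf{View}\mid A,W_{\mathcal T})\le I(W;V\mid A,W_{\mathcal T})\le I(W;V)=0.$$
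The second inequality follows from the chain rule, because $(A,W_{\mathcal T})$ is a function of $W$. This proves (2).

We have established the following theorem. It contains [6, Theorem 1], which is the case $q\ge N+U$.

**Theorem 1.** *Let $1\le T<U\le N$ and $1\le K\le L$, let $q\ge N$ be a prime power, and suppose that $U-T$ divides $L$. Then there is a top-$K$ secure aggregation scheme that satisfies (1) and (2) for every input distribution and has rates*
$$R_1=\frac{K+\log_q\binom LK}{L},\qquad R_2=\frac1{U-T}.$$

As in [6], the users generate their keys without a trusted dealer. The two remarks below are not needed for the proof.

*Remark 1 (Offline Cost).* Each user sends each other user $M$ vectors of length $\ell$ offline, compared with $2L$ in [6]. The scheme of [6] therefore remains preferable for implementation.

The argument itself does not need an exponential table. If we borrow the first message of [6], then $qL$ entries suffice. Replace the shift of user $n$ by a uniform permutation $\pi_n$ of $[L]$ and an independent uniform $\mathbf r_n\in\mathbb F_q^L$. For $k\in[L]$ and $a\in\mathbb F_q$, place a sharing of $a\mathbf e_k$ at position $(\pi_n(k),a+r_{n,k})$, where $\mathbf e_k$ is the $k$-th unit vector. Write $\mathsf{TopK}(W_n)$, by a fixed rule, as a sum of $K$ terms $a\mathbf e_k$ with distinct $k$. Let $X_n$ be the unordered set of their positions, and put $F=\sum_{m\in\mathcal U_1}\sum_{j\in X_m}f_{m,j}$.

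Then $\mathrm{high}(F)=A$. Given $W$, the message $X_n$ is a uniform $K$-subset of $[L]$ carrying independent uniform values, so it is again uniform over $M$ possibilities. The two analyses above now apply with $(\pi_n,\mathbf r_n)$ in place of $r_n$.

*Remark 2 (Divisibility).* If $U-T$ does not divide $L$, append zeros to the listed vectors. This leaves $R_1$ unchanged and gives $R_2=\lceil L/(U-T)\rceil/L$.

The divisibility assumption cannot simply be deleted from the theorem. Take $N=4$, $U=3$, $T=1$, $K=L=1$, and $q=7$, with independent uniform inputs, and suppose that some scheme has $R_2\le1/2$. Put $A=W_1+W_2+W_3$ and $C=(W_1,Z_1,X_{[3]})$. Since $A$ is independent of $(W_1,A+W_4)$, condition (2) with $\mathcal U_1=[4]$ and $\mathcal T=\{1\}$ shows that $A$ is independent of $C$. Condition (1) for user 1 with $\mathcal U_1=\mathcal U_2=[3]$ then gives the usual converse chain (cf. [2]):
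$$1=H(A\mid C)\le H(Y_2,Y_3\mid C)\le H(Y_2)+H(Y_3)\le1.$$
Equality holds throughout. So $Y_2,Y_3,C$ are mutually independent, $Y_2$ and $Y_3$ are both nonconstant, and given $C$ the pair $(Y_2,Y_3)$ is in bijection with $A$. This writes $7$ as a product of two integers greater than one, a contradiction.

## IV. Conclusion

The top-$K$ secure aggregation theorem of Tang, Zhu, and Tang follows from one random shift and one secret-shared table per user. Treating a sparse vector as a single label explains both rates: the first message is one label, and the second is one share. Under the same divisibility assumption, the argument works for every field with $q\ge N$, at the cost of larger offline keys.
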